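\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}

\begin{document}
\title[Pseudo-regression with a fixed reference measure]{Pseudo-regression with a fixed reference measure: exponential divergence and exercise by coin tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pseudo regression method of Bayer, Redmann and Schoenmakers for Bermudan options can be run with one lognormal reference measure and one Hermite basis for all exercise dates. We ask whether its Tsitsiklis--van Roy version then converges as the polynomial degree grows. For the Black--Scholes put and call, and any reference measure with at least twice the one-period log-variance, the first two backward steps converge. All further steps diverge exponentially at almost every spot price, even with exact inner products. The exponent lies between explicit bounds which merge as the dates become dense. The value of the computed exercise rule does converge, to that of a holder who tosses a fair coin at every date but the last three. Capping the estimates restores geometric convergence.
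\end{abstract}
\maketitle

\section{Introduction}

Regression algorithms for optimal stopping \cite{LS,TV} make two errors. They replace conditional expectations by projections onto finitely many basis functions, and they estimate these projections from finitely many samples. The first error is usually regarded as the harmless one. If the projection at each date is taken under the law of the underlying process at that date, then every backward step is Lipschitz between the relevant $L^2$ spaces, uniformly in the basis, and this error disappears as the basis is completed. See \cite{TV}, and \cite{CLP} for the Longstaff--Schwartz algorithm.

Bayer, Redmann and Schoenmakers \cite{BRS} proposed to project under an artificial measure $\mu$ instead. In their experiments a single lognormal $\mu$ serves for all dates, the basis consists of Hermite polynomials of degree at most $p$ in the log-price, and the coefficients are Monte Carlo averages. One batch of samples can then be used throughout, and the results for $p=4,5$ are fast and accurate. The convergence theorems of \cite{BRS} do not cover this setting. They assume bounded estimates, and they require the one-step image of $\mu$ to have a bounded density with respect to $\mu$. Algorithm~1 of \cite{BRS} contains no truncation, and the density ratio is unbounded for every fixed lognormal $\mu$. So what does the algorithm compute when $p$ is large and samples are plentiful?

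We answer this question for the Bermudan put and call in the Black--Scholes model. Let $\sigma$ be the volatility, $T$ the maturity, $\J$ the number of periods, and $\hat\sigma^2\ge2\sigma^2T/\J$ the log-variance of $\mu$. Keeping all of these fixed and letting $p\to\infty$, we show that
\begin{itemize}
\item the continuation values one and two periods before maturity converge, while all earlier ones diverge exponentially at almost every spot price (Theorem~\ref{thm:div});
\item the growth exponent at time zero lies between two explicit numbers, which differ by $O(\J^{-2})$ and tend to $\sigma^2T/(2\hat\sigma^2)$ as $\J\to\infty$;
\item the value of the resulting exercise rule converges, for every spot price, to the value of exercising by fair coin tosses up to date $\J-3$ and optimally afterwards (Theorem~\ref{thm:coin}).
\end{itemize}
The same holds for the Monte Carlo algorithm with sufficiently many samples, whether these are fresh or reused (Theorem~\ref{thm:mc}). An a priori cap on the estimates removes the divergence (Proposition~\ref{prop:cap}).

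It is well known that a mismatched sampling measure can amplify errors. The closest result is that of Tsitsiklis and Van Roy \cite{TV}, who showed that the approximation error may then grow exponentially with the horizon. For related examples, lower bounds and stability criteria in reinforcement learning, see \cite{BM,WFK,PKBK}. In these works the amplification comes from a growing number of steps. Here three steps suffice, the problem is a fixed standard contract, and the error grows because the basis is enlarged. Glasserman and Yu \cite{GY} studied Hermite bases of growing degree with exact Gram matrices and date-dependent measures. The divergence they found is statistical, and exponentially many paths cure it, whereas ours persists with infinitely many. Sharp rates for a single Hermite truncation under a Gaussian variance mismatch are given in \cite{Shim}. The effect studied here is nonlinear (Remark~\ref{rem:linear}). We are not aware of an earlier proof of divergence in the degree at a fixed horizon for such a scheme, or of a description of its limiting exercise rule.

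The mechanism can be described heuristically as follows. The truncation error of one step resembles a multiple of the $p$th Hermite polynomial. Near the turning points $\pm2\sqrt p$ it is much larger than the payoff, so the maximum in the Bellman equation produces very large kinks there. The next projection spreads the effect of these kinks over the whole line. The main work is to show that their contributions cannot cancel, at any step and for any large $p$. For this we adapt two classical ideas: test polynomials that isolate one term of a sum, as in Tur\'an's method \cite{Turan}, and the Sturm--Hurwitz principle that a spectral gap forces sign changes (see \cite{EN}).

\subsection*{Outline of the paper}
Section~\ref{sec:recap} fixes the model and the algorithm. Section~\ref{sec:main} states a lemma on the propagation of truncation errors, followed by the main theorems and the remedy. Section~\ref{sec:concl} discusses the scope of the results. All proofs are given in the Appendix.

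\section{Recap of pseudo regression with a fixed measure}\label{sec:recap}

\subsection{The stopping problem}
Let $X$ be a geometric Brownian motion with volatility $\sigma$, interest rate $r$ and dividend rate $\delta$, and let $t_j=jT/\J$. Under the reference measure the log-price has mean $\mathrm m$ and variance $\hat\sigma^2$. We use the coordinate $Y_j=(\ln X_{t_j}-\mathrm m)/\hat\sigma$, in which $\mu$ is the standard normal law. The discounted transition operator is
\[
Qg(x)=\beta\,\mathbb E\big[g(x+b+\sqrt h\,Z)\big],\qquad Z\sim N(0,1),
\]
where
\[
h=\frac{\sigma^2T}{\J\hat\sigma^2},\qquad b=\frac{(r-\delta-\sigma^2/2)T}{\J\hat\sigma},\qquad \beta=e^{-rT/\J}.
\]
The payoff is $f(x)=(e^{\mathrm m+\hat\sigma x}-\kappa)^+$ or $f(x)=(\kappa-e^{\mathrm m+\hat\sigma x})^+$, with $\kappa>0$. We index functions by the number $k$ of periods that \emph{remain}. The continuation and value functions are thus
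\[
c_0=0,\qquad v_k=\max(f,c_k),\qquad c_{k+1}=Qv_k .
\]

\subsection{Pseudo regression variant of Tsitsiklis--van Roy}
Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal in $L^2(\mu)$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $p$. For each $k$ take i.i.d.\ pairs $(\mathcal U_k^{(i)},\mathcal Y_k^{(i)})$, $i\le M$, where $\mathcal U_k^{(i)}\sim\mu$ and $\mathcal Y_k^{(i)}$ is one step of the chain started at $\mathcal U_k^{(i)}$. We allow any dependence between batches, so they may all coincide. Algorithm~1 of \cite{BRS} computes $\bar q_0=0$ and
\begin{equation}\label{eq:mc}
\bar q_{k+1}=\sum_{n=0}^p\Big(\frac\beta M\sum_{i=1}^MH_n(\mathcal U_k^{(i)})\max(f,\bar q_k)(\mathcal Y_k^{(i)})\Big)H_n .
\end{equation}
With exact inner products this becomes
\begin{equation}\label{eq:exact}
q_0=0,\qquad g_k=\max(f,q_k),\qquad q_{k+1}=\Pi Qg_k .
\end{equation}
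The dependence on $p$ is suppressed in the notation.

\begin{assumption}\label{ass}
We have $h\le1/2$, that is, $\hat\sigma^2\ge2\sigma^2T/\J$.
\end{assumption}

This is in force everywhere except in Proposition~\ref{prop:cap}. For $\J\ge4$ it covers the whole range $\sigma^2T/2\le\hat\sigma^2\le\sigma^2T$ suggested in \cite{BRS}.

\section{Accuracy analysis for large degrees}\label{sec:main}

\subsection{Propagation of truncation errors}
Put
\[
\rho=(1+h)^{-1/2},\qquad a=1-\rho^2,\qquad \gamma_-=a+\tfrac12\ln(1-a),\qquad \gamma_+=\tfrac12\ln(1+a),
\]
and $\Delta=\gamma_+-\gamma_-=\artanh a-a$. Then $0<a\le1/3$ and
\begin{equation}\label{eq:num}
\ln\rho=\gamma_--a,\qquad \tfrac12\ln(1+2h)=a+\Delta,\qquad \gamma_-\ge0.39\,a,\qquad 0<\Delta\le a/24 .
\end{equation}
The bound on $\gamma_-$ follows from concavity and the value at $a=1/3$. The bound on $\Delta$ follows from $\Delta\le a^3/(3(1-a^2))$.

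All asymptotic statements refer to $p\to\infty$, and constants $c,C>0$ may depend on the model and on $k$. A quantity is \emph{polylogarithmic} if it is at most $(\ln p)^C$. We write
\[
A\preceq B\ \text{ if }A\le e^{(\ln p)^C}B,\qquad A\lesssim B\ \text{ if }A\le e^{o(p)}B,\qquad A\ll B\ \text{ if }A\le e^{-cp}B .
\]
Between functions or sequences, these relations are meant uniformly in the argument.

For $k\ge1$ we split off the truncation error $\ell_k$ of the $k$th step:
\[
q_k=u_k+\ell_k,\qquad u_k=Qg_{k-1}\ge0,\qquad \ell_k=\sum_{j\ge1}e_{k,j}H_{p+j},\qquad L_k=\max_{j\ge1}|e_{k,j}| .
\]
The analysis rests on the following lemma, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:main}
For every $k\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $\rho^p\lesssim L_1\lesssim\rho^p$ and $e^{\gamma_-p}L_k\lesssim L_{k+1}\lesssim e^{\gamma_+p}L_k$.
\item[(b)] $|e_{k,j}|\preceq L_k\rho^j$, and $|\ell_k(x)|\preceq L_ke^{x^2/4}$ on $\R$.
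\item[(c)] On every bounded interval, $|\ell_k|\succeq L_k$ outside a set of measure $O(p^{-2})$.
\item[(d)] $g_k(x)\lesssim L_ke^{(a+\Delta)p}e^{x^2/4}$ on $\R$.
\end{enumerate}
\end{lemma}

\subsection{Divergence of the pseudo TV algorithm}
Let $\Lambda_k^\pm=\ln\rho+(k-1)\gamma_\pm$. By \eqref{eq:num},
\[
\Lambda_2^+=\tfrac12\ln(1-a^2)<0<3\gamma_--a=\Lambda_3^- .
\]

\begin{theorem}[Divergence from the third step on]\label{thm:div}\
\begin{enumerate}
\item[(a)] For $k=1,2$ we have $q_k\to c_k$ locally uniformly, at a geometric rate.
\item[(b)] For $k\ge3$ and Lebesgue almost every $x$,
\[
0<\Lambda_k^-\le\liminf_{p\to\infty}\frac{\ln|q_k(x)|}p\le\limsup_{p\to\infty}\frac{\ln|q_k(x)|}p\le\Lambda_k^+ .
\]
\item[(c)] For $k\ge3$ and every $\varphi\in L^1(\R)$,
\[
\int_{\{q_k\le f\}}\varphi(x)\,dx\longrightarrow\frac12\int_\R\varphi(x)\,dx .
\]
\end{enumerate}
In particular, for $\J\ge3$ and almost every $x$, the computed price $\max(f,q_\J)(x)$ has upper limit $+\infty$ and lower limit $f(x)$.
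\end{theorem}

The proof is given in Appendix~\ref{app:div}. For fixed $\sigma,\hat\sigma,T$ we have $\Lambda_\J^+-\Lambda_\J^-=(\J-1)\Delta=O(\J^{-2})$, and both exponents tend to $\sigma^2T/(2\hat\sigma^2)$.

\begin{example}
Take $\sigma=0.2$, $T=3$, $\J=9$ and $\hat\sigma=0.26$ as in \cite{BRS}, but a single asset. Then $h\approx0.197$, and for almost every $x$ we have $e^{0.50p}\le|q_9(x)|\le e^{0.53p}$ for all large $p$.
\end{example}

In practice one often keeps only the exercise rule
\[
\bar\tau=\min\{1\le j\le\J:\ f(Y_j)\ge q_{\J-j}(Y_j)\}
\]
and evaluates it on new trajectories. Its value cannot blow up, since it is at most $c_\J$. The next theorem, proved in Appendix~\ref{app:coin}, identifies the limit.

\begin{theorem}[Exercise by coin tossing]\label{thm:coin}
Let $\J\ge4$. For every starting point $Y_0=x$,
\begin{equation}\label{eq:coin}
\lim_{p\to\infty}\mathbb E\big[\beta^{\bar\tau}f(Y_{\bar\tau})\big]=\sum_{j=1}^{\J-3}2^{-j}Q^jf(x)+2^{3-\J}Q^{\J-3}c_3(x).
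\end{equation}
This limit falls short of $c_\J(x)$ by at least $\frac12Q|f-c_{\J-1}|(x)>0$.
\end{theorem}

The right-hand side is the value obtained by tossing an independent fair coin at each of the dates $1,\dots,\J-3$, exercising at the first head, and acting optimally if no head occurs. If $\J\to\infty$ with $T$ fixed, the calendar time of this exercise tends to zero in probability. By dominated convergence, \eqref{eq:coin} then tends to $f(x)$, so the whole time value of the option is lost.

\begin{remark}\label{rem:linear}
The divergence is caused by the maximum. Since $Q$ preserves the degree of polynomials, the European recursion gives $(\Pi Q)^\J f=Q^\J f+Q^{\J-1}\ell_1$. By Lemma~\ref{lem:main}, the last term tends to zero locally uniformly whenever $\hat\sigma^2\ge\sigma^2T/2$. Theorems~\ref{thm:div} and~\ref{thm:coin}, on the other hand, apply even to a call that should never be exercised early.
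\end{remark}

\begin{remark}
Consider $n$ independent assets with equal parameters, the product reference measure, and polynomials of total degree at most $p$, as in \cite{BRS}. In standardized coordinates both the measure and the polynomial space are rotation invariant. For a put or call on the geometric mean, the exact recursion therefore reduces to \eqref{eq:exact} in the variable $n^{-1/2}\sum_iY^i$, with the same $h$. Both theorems thus hold for these options in every dimension.
\end{remark}

\subsection{Finite sample sizes}
The divergence is inherited by the simulation algorithm, as we show in Appendix~\ref{app:mc}.

\begin{theorem}\label{thm:mc}
There is a constant $C_*$ such that, if $M\ge e^{C_*p}$, then almost surely the conclusions of Theorems~\ref{thm:div} and~\ref{thm:coin} hold for the estimates $\bar q_1,\dots,\bar q_\J$ of \eqref{eq:mc}. The expectation in \eqref{eq:coin} is then taken over an independent trajectory.
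\end{theorem}

\subsection{A remedy, and the choice of $\hat\sigma$}
Let $D$ be a measurable function with $\max_{k\le\J}v_k\le D\le Ce^{C|x|}$. For a put with $r\ge0$ one may take $D=\kappa$.

\begin{proposition}\label{prop:cap}
Let $h>0$ be arbitrary, $\tilde q_0=0$ and $\tilde q_{k+1}=\Pi Q\max(f,\min(\tilde q_k,D))$. If $0<\theta\le1$ and $\theta(\J-1)h<2$, then $\tilde q_k-c_k=O(\rho^{\theta p})$ locally uniformly for all $k\le\J$.
\end{proposition}

The short proof is in Appendix~\ref{app:cap}. The choice $\theta=1$, which gives the rate of a single projection, is admissible whenever $\hat\sigma^2\ge\sigma^2T/2$. This is the lower end of the range found by experiment in \cite{BRS}.

\section{Conclusions}\label{sec:concl}

With one lognormal reference measure for all dates, the uncapped Tsitsiklis--van Roy recursion is inconsistent for the simplest Bermudan options. Its prices diverge and its early exercise decisions become asymptotically independent of the state. Neither more samples nor a wider fixed lognormal measure prevents this. Bounding the estimates, which may look like a technical convenience in the theory, decides here between divergence and geometric convergence.

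The results are asymptotic. They do not locate the degree at which the instability becomes visible, and they are compatible with the good results at low degrees in \cite{BRS}. We have not treated the max-call on several assets, or the uncapped recursion with $h>1/2$. We also do not know whether $p^{-1}\ln L_k$ converges for $k\ge2$.

\appendix
\section{Proofs}

\subsection{Estimates for Hermite polynomials}\label{app:herm}
We use the classical relations (see \cite{Sz,EMOT})
\[
\sqrt{n+1}\,H_{n+1}=xH_n-\sqrt n\,H_{n-1},\qquad H_n'=\sqrt n\,H_{n-1},\qquad \mathcal NH_n=nH_n,
\]
where $\mathcal N=x\partial_x-\partial_x^2$. We also use Cram\'er's inequality $|H_n(x)|\le Ce^{x^2/4}$ on $\R$, and Mehler's formula
\[
\sum_{n\ge0}t^nH_n(x)H_n(y)=(1-t^2)^{-1/2}\exp\frac{2txy-t^2(x^2+y^2)}{2(1-t^2)},\qquad 0<t<1,\quad x,y\in\mathbb C .
\]
Taking $x=\xi+i\eta$, $y=\bar x$ and $t=1/s$ gives
\begin{equation}\label{eq:mehler}
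|H_n(x)|\le(1-s^{-2})^{-1/4}s^{n/2}\exp\Big(\frac{\xi^2}{2(s+1)}+\frac{\eta^2}{2(s-1)}\Big),\qquad s>1 .
\end{equation}
With $\phi$ the standard normal density and $y'=\rho(y-b)$, put
\[
\Phi_n(y)=\beta\rho H_n(y')\phi(y'),\qquad \varpi(y)=e^{-y'^2/4},\qquad \widehat g(n)=\int_\R g\,\Phi_n .
\]
Then $|\Phi_n|\le C\varpi$ on $\R$ and $\Phi_n'=-\rho\sqrt{n+1}\,\Phi_{n+1}$. Moreover, $\widehat g(n)=0$ if $g$ is a polynomial of degree less than $n$. By Mehler's formula,
\begin{equation}\label{eq:kernel}
\sum_{n\ge0}\rho^nH_n(x)\Phi_n(y)=\beta(2\pi h)^{-1/2}e^{-(y-b-x)^2/(2h)} .
\end{equation}
Hence $Qg=\sum_n\rho^n\widehat g(n)H_n$ is entire whenever $\int|g|\varpi<\infty$, and $e_{k,j}=-\rho^{p+j}\widehat g_{k-1}(p+j)$.

For $x\in\mathbb C$ write $x=\sqrt p\,(z+1/z)$ with $|z|\ge1$, and define
\[
\cE(x)=z^pe^{p(1+z^{-2})/2},\qquad E=|\cE|,\qquad \zeta(x)=|z|\sqrt{1+1/p}.
\]
Off the segment $[-2\sqrt p,2\sqrt p]$ the function $\cE$ is analytic, with $\cE'/\cE=\sqrt p/z$. On the segment, $E=e^{x^2/4}$. So $\ln E$ is $\sqrt p$-Lipschitz on $\mathbb C$. Differentiation in $s$ shows that, for real $x$,
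\begin{equation}\label{eq:G}
E(x)=\min_{s\ge1}G_s(x),\qquad\text{where}\quad G_s(x)=s^{p/2}e^{x^2/(2(s+1))} .
\end{equation}
Throughout, $\lambda=p^{-2}$, a \emph{cell} is a closed interval of length $\lambda$, and $\mathbb D(x,R)$ is the complex disc with centre $x$ and radius $R$.

\begin{lemma}\label{lem:herm}\
\begin{enumerate}
\item[(i)] $|H_n(x)|\le Cp^{1/4}E(x)\zeta(x)^{n-p}$ for all $n\ge0$ and $x\in\mathbb C$.
\item[(ii)] $|H_p(x)|+|H_{p+1}(x)|\ge cp^{-3/4}E(x)$ for all $x\in\R$.
\item[(iii)] If $p\le m\le2p$, $y_0\in\R$ and $|y_0'|\le2\sqrt p$, then for some $m'\in\{m,m+1\}$ we have $|\Phi_{m'}|\ge cp^{-3/4}\varpi(y_0)$ on $\mathbb D(y_0,4\lambda)$.
\item[(iv)] For $x=\xi+i\eta$,
\[
|(I-\Pi)Qg(x)|\le Cp^2\rho^pE(x)\int|g|\varpi+e^{\eta^2/(2h)}Q|g|(\xi).
\]
\item[(v)] If $q=\sum_{n\le p}\rho^nb_nH_n$ with $|b_n|\le1$, there is a polynomial $q^*$ of degree at most $p$ with
\[
|q(y)1_{y>0}-q^*(y)|\le p^CE(\rho y)\big(1+\ln^+(1/|y|)\big)(1+|y|),\qquad y\in\R\setminus\{0\}.
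\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use \eqref{eq:mehler} with $s=\zeta(x)^2$. The exponential factor decreases in $s$, and it equals $E(x)|z|^{-p}$ at $s=|z|^2$.

(ii) Let $x\ge2\sqrt p$ and $\varrho_t=(x+\sqrt{x^2-4t})/2$. The recurrence gives $\sqrt{n+1}\,H_{n+1}(x)/H_n(x)\ge\varrho_n$ for $n<p$, by induction. Therefore
\[
\sqrt{p!}\,H_p(x)\ge\exp\int_0^p\ln\varrho_t\,dt=(p/e)^{p/2}E(x),
\]
and $H_p(x)\ge cp^{-1/4}E(x)$. Next let $\psi=H_pe^{-x^2/4}$. The function $\psi'^2+(p+\frac12-\frac{x^2}4)\psi^2$ has derivative $-x\psi^2/2$, so on $[0,2\sqrt p]$ it is at least $\frac12\psi(2\sqrt p)^2\ge cp^{-1/2}$. On that interval it is also at most $Cp(H_p^2+H_{p+1}^2)e^{-x^2/2}$. Negative $x$ follow by symmetry.

(iii) At $y_0$ this is (ii), with $m$ in place of $p$. By (i), with $m'$ in place of $p$, we have $|\Phi_{m'}|\le Cp^{1/4}\varpi(y_0)$ on $\mathbb D(y_0,p^{-1/2})$. By Cauchy's estimate, $\Phi_{m'}$ varies by at most $Cp^{-5/4}\varpi(y_0)$ on $\mathbb D(y_0,4\lambda)$.

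(iv) By (i) and \eqref{eq:G}, the $n$th term of \eqref{eq:kernel} has modulus at most
\[
Cp^{1/2}\rho^pE(x)\varpi(y)\,t^{n-p},\qquad t=\rho\,\zeta(x)\zeta(y').
\]
If $t\le1-1/p$, sum this bound over $n>p$. Otherwise sum it over $n\le p$, and write the tail of \eqref{eq:kernel} as the whole series minus these terms. Then integrate against $|g|$.

(v) Let $\mathsf H(y)=H_p(\rho y)+H_{p+1}(\rho y)$ and $k_n(\eta)=|H_n(i\eta)|$. We have $\sqrt{n+1}\,k_{n+1}=|\eta|k_n+\sqrt n\,k_{n-1}$. So $k_n$ is a polynomial of degree $n$ in $|\eta|$ with nonnegative coefficients, whence $\rho^nk_n(\eta)\le k_n(\rho\eta)$. The same recurrence gives
\[
(1+|\eta|)k_n\le2(p+1)\max(k_p,k_{p+1}),\qquad n\le p .
\]
On the imaginary axis one summand of $\mathsf H$ is real and the other is imaginary. Hence $\mathsf H$ has no zero there, and $|q/\mathsf H|(i\eta)\le Cp^2/(1+|\eta|)$.

Write $q/\mathsf H=R_++R_-$, where $R_\pm$ collects the partial fractions with poles in $\pm\operatorname{Re}y>0$, and put $q^*=\mathsf HR_+$. Then $q1_{y>0}-q^*$ equals $\mathsf HR_-$ for $y>0$ and $-\mathsf HR_+$ for $y<0$. In both cases Cauchy's formula bounds its modulus by
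\[
\frac{|\mathsf H(y)|}{2\pi}\int_\R\frac{|q/\mathsf H|(i\eta)}{|i\eta-y|}\,d\eta .
\]
Finally, $|\mathsf H(y)|\le Cp^{1/4}(1+|y|)E(\rho y)$ by (i).
\end{proof}

\subsection{Three auxiliary lemmas}
The first is a standard minimum modulus argument; compare \cite[Lecture 11]{Levin}.

\begin{lemma}\label{lem:fact}
Let $\Omega$ be an open disc or rectangle, symmetric about $\R$, and let $\mathcal K\subset\Omega$ be compact, both independent of $p$. Let $F$ be analytic on $\Omega$ with $|F|\preceq1$ and $\max_{\mathcal K}|F|\succeq1$. Then $F=\omega F_0$, where $\omega$ is a monic polynomial of polylogarithmic degree with roots in $\Omega$, and $1\preceq|F_0|\preceq1$ on a fixed convex neighbourhood of $\mathcal K$. If $F$ is real on $\R$, so is $\omega$. For each fixed $C$ we have $|F|\succeq1$ on $\mathcal K\cap\R$ outside a set of measure $p^{-C}$.
\end{lemma}

\begin{proof}
Choose symmetric convex domains $\mathcal K\subset\Omega_1\Subset\Omega_2\Subset\Omega_3\Subset\Omega$. By Jensen's formula, after a conformal map, $F$ has polylogarithmically many zeros in $\Omega_2$. Let these be the roots of $\omega$. The maximum principle on $\Omega_3$ gives $|F_0|\le e^N$ with $N$ polylogarithmic, and clearly $\max_{\mathcal K}|F_0|\succeq1$. Harnack's inequality for $N-\ln|F_0|$ on $\Omega_2$ gives $|F_0|\succeq1$ on $\Omega_1$. For the last claim, remove the points within $p^{-C-1}$ of a root.
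\end{proof}

\begin{lemma}\label{lem:cheb}
For $0<c\le1$ and $K\in\mathbb N$ there is a polynomial $V_K$ of degree $2K$, nonnegative on $\R$, with $|V_K(s)|\le(C+C|s|)^{2K}$ on $\mathbb C$ and
\[
V_K(s)\ge1\quad(s\ge1),\qquad V_K(s)\le4e^{c|s|-\sqrt{cK/2}}\quad(s\le0).
\]
\end{lemma}

\begin{proof}
Let $T_K$ be the Chebyshev polynomial, $R=8K/c$, and $V_K(s)=T_K(1+2s/R)^2/T_K(1+2/R)^2$. The numerator increases for $s\ge0$. It is at most $1$ on $[-R,0]$, and at most $(4|s|/R)^{2K}\le e^{c|s|}$ for $s<-R$. Finally, $T_K(1+2/R)\ge\frac12(1+2/\sqrt R)^K\ge\frac12e^{K/\sqrt R}$.
\end{proof}

A \emph{cutoff} is a compactly supported function $\chi:\R\to[0,1]$, independent of $p$, with $|\chi^{(r)}|\le C^{r+1}(r!)^2$ for all $r$. Cutoffs equal to $1$ on a given compact interval and supported in a given neighbourhood of it exist. We call $\alpha$ \emph{tame} if, for some polylogarithmic $N$,
\[
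\Big|\frac{d^r}{dt^r}\alpha(\sqrt p\,t)\Big|\le e^NN^r(r!)^2\qquad\text{for all }r\ge0,\ t\in\R .
\]
By Leibniz' rule and Cauchy's estimates, $\chi^{(j)}(y/\sqrt p)A(y)$ is tame if $j$ is polylogarithmic and $A(\sqrt p\,\cdot)$ is analytic with modulus $\preceq1$ on a fixed complex neighbourhood of the support of $\chi$. Sums of polylogarithmically many such functions are also tame.

\begin{lemma}\label{lem:test}
Let $g$ be supported in $|y|\le3\sqrt p$, with $\int|g|\varpi\preceq B$. Suppose that for every integer $m\in[p,2p]$ there are tame functions $\alpha_0,\dots,\alpha_n$, with $n$ polylogarithmic, such that
\[
\Big|\int g\sum_{i=0}^n\alpha_i\Phi_{m+i}\Big|\succeq B,
\]
all bounds being uniform in $m$. Then $\max_{j\ge1}\rho^j|\widehat g(p+j)|\succeq B$.
\end{lemma}

\begin{proof}
By Jackson's theorem \cite{Cheney}, for $d\ge2r$ a function $A\in C^r[-3,3]$ is within $(C/d)^r\|A^{(r)}\|_\infty$ of a polynomial of degree less than $d$. So for $d=\lceil2CNr^2\rceil$ each $\alpha_i$ is within $e^N2^{-r}$ of such a polynomial on $|y|\le3\sqrt p$. Choose a polylogarithmic $r$, independent of $m$, so large that this replacement changes the integral by at most half of its assumed lower bound. Now take $m=p+d$. As polynomials in $y/\sqrt p$, the approximants have coefficients $\preceq1$. By the three-term recurrence, the new test function is a combination of $\Phi_{p+1},\dots,\Phi_{p+2d+n}$ with coefficients $\preceq1$. Hence $|\widehat g(p+j)|\succeq B$ for some $1\le j\le2d+n$.
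\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

\subsubsection*{The weight}
Put $W=E\varpi$ and $s_0=1+2h$. For real $t$,
\[
\ln W(\sqrt p\,t)=p\,w(|t|)+\tfrac12\rho^2b\sqrt p\,t-\tfrac14\rho^2b^2,\qquad w(t):=\tfrac1p\ln E(\sqrt p\,t)-\tfrac14\rho^2t^2 .
\]
The function $w$ is $C^1$ and independent of $p$. It equals $at^2/4$ on $[0,2]$, is concave on $[2,\infty)$, and is at most $-ct^2$ for large $t$. By \eqref{eq:G} with $s=s_0$, we have $w\le a+\Delta$. We need the two inequalities
\begin{equation}\label{eq:two}
w(2/\rho)<a,\qquad \tfrac12\ln(1+3h)<a+\gamma_- .
\end{equation}
For the first, expanding in powers of $\sqrt a$ gives
\[
w(2/\rho)-a=\frac{a^2-\sqrt a}{1-a}+\artanh\sqrt a\le\frac{a^{3/2}(\sqrt a-2/3)}{1-a}<0 .
\]
The second says that $2a+\ln(1-a)-\frac12\ln(1+2a)>0$. This expression vanishes at $a=0$, has derivative $a(1-4a)/((1-a)(1+2a))$, and equals $0.0057\ldots$ at $a=1/3$.

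By \eqref{eq:num} and \eqref{eq:two} we may fix $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
3\varepsilon\le\min\big\{a+\gamma_--\tfrac12\ln(1+3h),\ \gamma_--2\Delta,\ a-w(2/\rho)\big\}.
\end{equation}
Then $\{t\ge0:w(t)\ge a-\varepsilon\}=[t_-,t_+]$ with $0<t_-<2<t_+<2/\rho<3$. Let $I_\pm=\pm\sqrt p\,[t_-,t_+]$ and $\mathcal I=I_+\cup I_-$. For large $p$, the weight $W$ is unimodal on each of $I_\pm$, and Lemma~\ref{lem:herm}(iii) applies at every point of $\mathcal I$.

Fix $\nu>0$ so small that $2+3\nu<t_+$, that $w'>0$ on $[t_-,2+3\nu]$, and that for large $p$ we have $\zeta\le\rho^{-1/2}$ within distance $10\nu\sqrt p$ of $[-2\sqrt p,2\sqrt p]$. Arguments given below for the positive half-line apply to the negative one after reflection, which only changes the sign of $b$.

\subsubsection*{The induction hypothesis}
We prove the following for all $k\ge1$.
\begin{enumerate}
\item[(H1)] $L_k\gtrsim\rho^p$. Moreover, $|\widehat g_{k-1}(n)|\preceq\rho^{-p}L_k$ for $n>p$, and $|\widehat g_{k-1}(n)|\lesssim\rho^{-p}e^{\Delta p}L_k$ for $n\le p$.
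\item[(H2)] There is a function $U_k\ge f+u_k$ on $\R$ such that
\[
|\ell_k(\xi+i\eta)|\preceq L_kE(\xi+i\eta)+e^{\eta^2/(2h)}U_k(\xi),
\]
and $U_k\lesssim e^{-(\Delta+3\varepsilon)p}L_kG_s$ for every fixed $s\ge s_0$.
\end{enumerate}
Note that $e^{-(\Delta+3\varepsilon)p}\rho^ps_0^{p/2}=e^{(\gamma_--3\varepsilon)p}\ge1$. So $f$ and $Qf$ satisfy the bound required of $U_k$ as soon as $L_k\gtrsim\rho^p$.

Let $k=1$. Clearly $|\widehat f(n)|\le C$. If $y_\kappa$ is the position of the strike, then $f''-\hat\sigma f'$ is the point mass $\hat\sigma\kappa$ at $y_\kappa$. Hence
\[
\rho^2\sqrt{(n+1)(n+2)}\,\widehat f(n+2)-\hat\sigma\rho\sqrt{n+1}\,\widehat f(n+1)=\hat\sigma\kappa\,\Phi_n(y_\kappa).
\]
Taking $n=p,p+1$ and using Lemma~\ref{lem:herm}(ii), we obtain $p^{-C}\rho^p\le L_1\le C\rho^p$. This gives (H1). Lemma~\ref{lem:herm}(iv) gives (H2) with $U_1=f+Qf$.

Now assume (H1) and (H2) for some $k$, and drop this index from $q,u,\ell,L,U$ and $e_j$. By (H1) we have $|e_j|\preceq L\rho^j$, and Cram\'er's inequality gives part (b). By (H2) and \eqref{eq:G},
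\begin{equation}\label{eq:gbound}
g_k\le U+|\ell|\lesssim LG_s\qquad(s\ge s_0),
\end{equation}
which gives part (d). Since $\int G_s\varpi\le C_ss^{p/2}$ for every $s>s_0$, we also get
\begin{equation}\label{eq:negl}
\int g_k\varpi\lesssim Le^{(a+\Delta)p},\qquad \int U\varpi+\int_{\R\setminus\mathcal I}|\ell|\varpi\ll Le^{ap}.
\end{equation}
On $\mathcal I$, (H2) with $s=s_0$ yields $U\lesssim e^{-2\varepsilon p}LE$. Therefore
\begin{equation}\label{eq:up1}
|\ell|\preceq LE\qquad\text{at all complex points within $c\sqrt p$ of }\mathcal I .
\end{equation}
Finally, Lemma~\ref{lem:herm}(i) gives
\begin{equation}\label{eq:up2}
|e_jH_{p+j}|\preceq LE\rho^{j/2},\quad |\ell|\preceq LE\qquad\text{within $10\nu\sqrt p$ of }[-2\sqrt p,2\sqrt p].
\end{equation}

\subsubsection*{Step 1: the error is small on no cell}
We first show that, for real $|x_0|\le(2+3\nu)\sqrt p$,
\begin{equation}\label{eq:local}
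\sup_{\mathbb D(x_0,2\lambda)}|\ell|\succeq LE(x_0).
\end{equation}
Choose $j_0$ with $|e_{j_0}|=L$. By part (b), $j_0$ is polylogarithmic. Lemma~\ref{lem:herm}(ii) and the recurrence give $|H_{p+j_0}(x_0)|+|H_{p+j_0}'(x_0)|\succeq E(x_0)$. Hence $\sup_{\mathbb D(x_0,\lambda)}|H_{p+j_0}|\succeq E(x_0)$. Use Lemma~\ref{lem:cheb} with $c=-\frac14\ln\rho$, and put
\[
P(j)=V_K(j_0+1-j)\prod_{i=1}^{j_0-1}(j-i).
\]
Then $P(j)=0$ for $1\le j<j_0$ and $P(j_0)\ge1$. For $j>j_0$ we have $|P(j)|\le4j^{j_0}\rho^{-j/4}e^{-\sqrt{cK/2}}$. Consider
\[
P(\mathcal N-p)\ell=\sum_{j\ge j_0}P(j)e_jH_{p+j}.
\]
By \eqref{eq:up2}, on $\mathbb D(x_0,\lambda)$ the terms with $j>j_0$ contribute $\preceq e^{-\sqrt{cK/2}}LE(x_0)$, uniformly in $K$. So for a large polylogarithmic $K$, the supremum of $|P(\mathcal N-p)\ell|$ on this disc is $\succeq LE(x_0)$. The polynomial $P$ has polylogarithmic degree and coefficients $\preceq1$. By Cauchy's estimates, each application of $\mathcal N-p$ costs a factor $p^C$ when the radius shrinks by $\lambda/\deg P$. This proves \eqref{eq:local}.

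We now apply Lemma~\ref{lem:fact} at several scales. The upper bounds come from \eqref{eq:up1} and \eqref{eq:up2}, and the lower bound from \eqref{eq:local}.

Applied to $(\ell/(L\cE))(\sqrt p\,\cdot)$ on a thin rectangle around $[2+\nu,t_+]$, it gives
\begin{equation}\label{eq:outer}
\ell=L\cE F_0\,\omega,\quad 1\preceq|F_0|\preceq1\qquad\text{within $c\sqrt p$ of }\sqrt p\,[2+\nu,t_+].
\end{equation}
Here $\omega$ is a real polynomial of polylogarithmic degree, and after a change of sign $F_0>0$ on the real axis. We also apply the lemma to $\ell(x_0+\lambda\,\cdot)/(LE(x_0))$ on $\mathbb D(0,4)$, for $x_0$ as in \eqref{eq:local}. Together these two applications show that, for every cell $S\subset\sqrt p\,[-t_+,t_+]$,
\begin{equation}\label{eq:cell}
|\ell|\succeq LE\quad\text{on $S$, outside a set of measure }p^{-2}\lambda .
\end{equation}
This proves part (c).

Lastly, for every polylogarithmic $R\ge1$,
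\begin{equation}\label{eq:zeros}
\ell\text{ has polylogarithmically many zeros in }[2\sqrt p-2Rp^{-1/6},(2+3\nu)\sqrt p].
\end{equation}
Indeed, on $\mathbb D(2\sqrt p,4Rp^{-1/6})$ we have
\[
\ln E(x)-\operatorname{Re}\frac{x^2}4=p\operatorname{Re}\Big(\ln z-\frac{z^2-z^{-2}}4\Big)=O(p|z-1|^3)=O(R^{3/2}).
\]
After rescaling, Lemma~\ref{lem:fact} therefore applies to $\ell e^{-x^2/4}/L$ and bounds the number of zeros in the disc of half the radius. The rest of the interval is covered by $O(\ln p)$ discs $\mathbb D(2\sqrt p+d,d/2)$ with $p^{-1/6}\le d\le3\nu\sqrt p$. For these, apply the lemma to $\ell/(L\cE)$ on $\mathbb D(2\sqrt p+d,3d/4)$.

\subsubsection*{Step 2: the largest sign change}
Define
\[
B=\max_{S\subset\mathcal I}\ \min\Big(\int_S\ell^+\varpi,\int_S\ell^-\varpi\Big),
\]
where $S$ runs over cells. By \eqref{eq:cell} there is $\Gamma\preceq1$ with $\int_x^{x+\lambda}|\ell|\varpi\ge LW(x)/\Gamma$ for all cells $[x,x+\lambda]\subset\mathcal I$. Among the left endpoints of cells in $I_+$, those with $LW(x)>2\Gamma B$ form an interval, by unimodality. On this interval the continuous function $x\mapsto\int_x^{x+\lambda}\ell\varpi$ cannot vanish, by the definition of $B$. Let $\varsigma_+$ be its sign, chosen arbitrarily if the interval is empty. For these cells $\int_S(\varsigma_+\ell)^-\varpi\le B$. On all other cells in $I_+$ we have $|\ell|\varpi\preceq B$ by \eqref{eq:up1}. Define $\varsigma_-$ in the same way, and put
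\[
g^\sharp=(\varsigma_+\ell)^-1_{I_+}+(\varsigma_-\ell)^-1_{I_-}\ge0 .
\]
Since $O(p^3)$ cells cover $\mathcal I$, we obtain
\begin{equation}\label{eq:mass}
B\le\int g^\sharp\varpi\preceq B .
\end{equation}

Next we show that $\ell$ takes both signs near the turning point. We claim that, for some polylogarithmic $R\ge1$,
\begin{equation}\label{eq:edge}
B\succeq LW(\pm x_*),\qquad x_*=2\sqrt p-2Rp^{-1/6}.
\end{equation}
Let $x_c=2\sqrt p-Rp^{-1/6}$, $s=p^{-1/3}$, $t=1-e^{-s}$ and $\phi_*(y)=\exp(-\frac{2-t}{4t}(y-x_c)^2)$. Use the identity
\[
\mathbb E[H_n(x+\sqrt t\,Z)]=(1-t)^{n/2}H_n(x/\sqrt{1-t})
\]
at $x=(1-t/2)x_c$. Completing the square and applying Cram\'er's inequality, we get for $n\ge p$
\[
\Big|\int H_ne^{-y^2/4}\phi_*\Big|\le C\exp\Big(-\frac{ns}2+\frac{x_c^2}8\sinh s\Big)\le Ce^{-R/2}.
\]
The integral of $\phi_*$ outside $[x_*,2\sqrt p]$ is at most $Ce^{-R^2/4}$. By part (b) and \eqref{eq:cell},
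\[
\Big|\int_{x_*}^{2\sqrt p}\ell e^{-y^2/4}\phi_*\Big|\preceq Le^{-R/2},\qquad \int_{x_*}^{2\sqrt p}|\ell|e^{-y^2/4}\phi_*\succeq L,
\]
with implied factors independent of $R$. For large polylogarithmic $R$ it follows that $\int_{x_*}^{2\sqrt p}g^\sharp e^{-y^2/4}\succeq L$. On this interval $\varpi\ge W(x_*)e^{-y^2/4}$, so \eqref{eq:mass} gives \eqref{eq:edge}. Since $w(2)=a$ and $w\le a+\Delta$, we conclude that
\begin{equation}\label{eq:B}
Le^{ap}\lesssim B\lesssim Le^{(a+\Delta)p}.
\end{equation}

\subsubsection*{Step 3: there is no cancellation}
We prove that
\begin{equation}\label{eq:nocancel}
\max_{j\ge1}\rho^j\big|\widehat{g^\sharp}(p+j)\big|\succeq B
\end{equation}
by constructing test functions for Lemma~\ref{lem:test}. Let $S=[y_0,y_0+\lambda]$ be a cell at which $B$ is attained, say $S\subset I_+$, and let $3S=[y_0-\lambda,y_0+2\lambda]$. Given $m\in[p,2p]$, choose $m'$ by Lemma~\ref{lem:herm}(iii). All estimates below are uniform in $m$.

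\smallskip
\emph{Case 1: $S$ lies to the left of $(2+2\nu)\sqrt p$.} Here we use the positivity of $g^\sharp$. Put $x^*=(2+3\nu)\sqrt p$. By \eqref{eq:cell}, \eqref{eq:mass} and \eqref{eq:edge}, there is $\Gamma_1\preceq1$ with two properties. First, $LW(x_*)\le\Gamma_1B$. Second, $\int_{S'}|\ell|\varpi>\int g^\sharp\varpi$ for every cell $S'\subset I_+$ on which $LW\ge\Gamma_1B$. Let $x_1$ be the largest point of $[x_*,x^*]$ with $LW(x_1)\le\Gamma_1B$.

The set $\{g^\sharp>0\}\cap[x_1,x^*]$ contains no cell, because $g^\sharp=|\ell|$ on this set. By \eqref{eq:zeros} it consists of polylogarithmically many intervals, each of length at most $\lambda$. Since $(\ln W)'\ge2c\sqrt p$ on $[t_-\sqrt p,x^*]$ for some $c\in(0,1]$, we also have
\begin{equation}\label{eq:tail}
g^\sharp(y)\varpi(y)\preceq Be^{-2c\sqrt p\,(x_1-y)},\qquad 0<y\le x_1 .
\end{equation}
As $\int_Sg^\sharp\varpi\ge B$, there is a polylogarithmic $N$ such that $S$ lies to the right of $x_2+p^{-1/2}$, where $x_2=x_1-Np^{-1/2}$. Consider
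\[
\Sigma=[x_2,x_1]\cup\big(\{g^\sharp>0\}\cap[x_1,x^*]\big)\cup3S .
\]
By Sturm comparison, the zeros of $\Phi_{m'}$ are at least $p^{-1/2}$ apart. So the restriction of $\Phi_{m'}$ to $\Sigma$ changes sign polylogarithmically often, and it has no zero in $3S$. Hence there is a polynomial $A=\pm\prod_i(y-y_i)$ of polylogarithmic degree, with all $y_i\in[0,3\sqrt p]\setminus3S$, such that $A\Phi_{m'}\ge0$ on $\Sigma$. We have $|A|\succeq1$ on $S$ and $|A|\preceq1$ on $\mathbb D(0,4\sqrt p)$.

Take a cutoff $\chi$ supported in $(0,2+3\nu)$ and equal to $1$ on $[t_-,2+2\nu]$. With $V_K$ from Lemma~\ref{lem:cheb} for the above $c$, let
\[
\alpha(y)=\chi(y/\sqrt p)\,A(y)\,V_K\big(\sqrt p\,(y-x_2)\big).
\]
For $y\ge x_2$ the function $g^\sharp\alpha\Phi_{m'}$ is nonnegative, and its integral over $S$ is $\succeq B$. By \eqref{eq:tail}, the integral of its modulus over $y<x_2$ is $\preceq Be^{-\sqrt{cK/2}}$. Both bounds are uniform in $K$. For a large polylogarithmic $K$, therefore, $\alpha$ is tame and $\int g^\sharp\alpha\Phi_{m'}\succeq B$.

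\smallskip
\emph{Case 2: $S$ meets $[(2+2\nu)\sqrt p,\infty)$.} Here we use \eqref{eq:outer}. Absorb $\varsigma_+$ into $\omega$, so that $g^\sharp=L\cE F_0\,\omega^-$ on $\sqrt p\,[2+\nu,t_+]$, and let $n=\deg\omega$. By \eqref{eq:up1} and \eqref{eq:B} we have $w(y_0/\sqrt p)\ge a-o(1)$. Take a cutoff supported in $(2+\nu,t_+)$ and equal to $1$ on $\{t\ge2+3\nu/2:\ w(t)\ge a-\varepsilon/2\}$. Write $\chi(y)$ for its value at $y/\sqrt p$. Then $\chi=1$ on $3S$.

We first construct a test function at the scale of the cell. The interval $[y_0+\lambda,y_0+2\lambda]$ contains an open interval $S_1$ of length $\lambda/(n+1)$ without zeros of $\omega$. Let $\psi_0\ge1_S$ be a rescaled cutoff supported in $3S$. Take its $(n+1)$-fold primitive that vanishes to the left of $3S$, and multiply it by a rescaled half of a cutoff, which falls from $1$ to $0$ inside $S_1$. Call the product $\psi$. It is supported in $3S$, and its derivatives of polylogarithmic order are $\preceq1$ in modulus.

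To the left of $S_1$ we have $\psi^{(n+1)}=\psi_0$, and to the right $\psi=0$. One of $\omega^+,\omega^-$ vanishes on $S_1$. Both have the same integral against $\psi^{(n+1)}$, because $\omega$ has degree $n$. Hence
\begin{equation}\label{eq:psi}
\int\omega^-\psi^{(n+1)}\ge\min\Big(\int_S\omega^+,\int_S\omega^-\Big)\succeq\frac B{LW(y_0)} .
\end{equation}

We now replace $\psi$ by a function with tame coefficients. Let $\alpha=W(y_0)\psi/(\cE\Phi_{m'})$ on $3S$, and $\alpha=0$ elsewhere. By Lemma~\ref{lem:herm}(iii) and Cauchy's estimates, its derivatives of polylogarithmic order are $\preceq1$ in modulus. Let $A$ be the Hermite interpolation polynomial that matches $\alpha,\alpha',\dots,\alpha^{(n)}$ at each real zero of $\omega$. Its degree is less than $n(n+1)$. Divided differences are bounded by derivatives, so Newton's formula gives $|A|\preceq1$ on $\mathbb D(0,4\sqrt p)$, however close the zeros are to each other.

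The function $\Theta=\chi(A-\alpha)\cE\Phi_{m'}$ is smooth with compact support, and $\Theta,\dots,\Theta^{(n)}$ vanish at all real zeros of $\omega$. Integrating by parts $n+1$ times on each interval where $\omega<0$ gives $\int\omega^-\Theta^{(n+1)}=0$. So the function
\[
\tau=(\cE F_0)^{-1}\big(\chi A\,\cE\,\Phi_{m'}\big)^{(n+1)}
\]
satisfies, by \eqref{eq:psi},
\[
\int g^\sharp\tau=LW(y_0)\int\omega^-\psi^{(n+1)}\succeq B .
\]
By Leibniz' rule and $\Phi_j'=-\rho\sqrt{j+1}\,\Phi_{j+1}$, we have $\tau=\sum_{i=0}^{n+1}\alpha_i\Phi_{m'+i}$. The $\alpha_i$ are tame, since $1/F_0$, $A^{(j)}$ and $\cE^{(j)}/\cE$, for $j\le n+1$, are analytic with modulus $\preceq1$ within $c\sqrt p$ of the support of $\chi$.

In both cases Lemma~\ref{lem:test} yields \eqref{eq:nocancel}.

\subsubsection*{Step 4: closing the induction}
Let $\theta_\pm=(1+\varsigma_\pm)/2$, so that $\ell^+=\theta_\pm\ell+g^\sharp$ on $I_\pm$. Since $0\le g_k-\ell^+\le U$, we can write
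\[
g_k=\theta_-q+(\theta_+-\theta_-)q1_{y>0}+g^\sharp+g^\circ,\qquad |g^\circ|\le2U+2|\ell|1_{\R\setminus\mathcal I}.
\]
By (H1) and Lemma~\ref{lem:herm}(v), there is a polynomial $q^*$ of degree at most $p$ such that $g^\flat=q1_{y>0}-q^*$ satisfies, for $s\ge s_0$,
\begin{equation}\label{eq:flat}
|g^\flat(y)|\lesssim Le^{\Delta p}(s-h)^{p/2}e^{y^2/(2(s+1))}\big(1+\ln^+(1/|y|)\big)(1+|y|).
\end{equation}
Here $E(\rho y)$ was estimated by \eqref{eq:G} with the parameter $(s-h)/(1+h)\ge1$. Letting $s\downarrow s_0$, we find
\[
\int|g^\flat|\varpi\lesssim Le^{(a-\gamma_-+\Delta)p}\ll Le^{ap}.
\]
Thus $g_k$ differs by a polynomial of degree at most $p$ from
\[
\check g=g^\sharp+g^\circ+(\theta_+-\theta_-)g^\flat,
\]
and $\int|\check g-g^\sharp|\varpi\ll B$ by \eqref{eq:negl} and \eqref{eq:B}. From \eqref{eq:mass} and \eqref{eq:nocancel} we obtain
\[
|\widehat g_k(n)|\preceq B\quad(n>p),\qquad \rho^pB\preceq L_{k+1}\preceq\rho^pB .
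\]
Together with \eqref{eq:B} and \eqref{eq:num}, this proves part (a). It also gives (H1) for $k+1$, where the bound for $n\le p$ comes from \eqref{eq:negl}:
\[
|\widehat g_k(n)|\lesssim Le^{(a+\Delta)p}\lesssim e^{\Delta p}B\preceq\rho^{-p}e^{\Delta p}L_{k+1}.
\]

Since $\ell_{k+1}=-(I-\Pi)Q\check g$, Lemma~\ref{lem:herm}(iv) gives the first bound in (H2) with $U_{k+1}=f+Qg_k+Q|\check g|$. For $s'>s+h$, the operator $Q$ maps $e^{y^2/(2(s'+1))}$ to a function bounded by $Ce^{x^2/(2(s+1))}$. This remains true with the last two factors of \eqref{eq:flat} included. Use \eqref{eq:gbound} and \eqref{eq:flat} with $s'\downarrow s+h$. For every $s\ge s_0$ we get
\begin{align*}
Qg_k+Q|\check g|&\lesssim L\max\big\{(1+h/s)^{p/2},e^{\Delta p}\big\}G_s\\
&\lesssim L_{k+1}e^{-\gamma_-p}\max\big\{(1+3h)^{p/2}e^{-(a+\Delta)p},e^{\Delta p}\big\}G_s\\
&\le e^{-(\Delta+3\varepsilon)p}L_{k+1}G_s,
\end{align*}
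by \eqref{eq:eps}. This proves (H2) for $k+1$, and with it the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}
Since $3h<2$, the images of $e^{x^2/4}$ under $Q$, $Q^2$ and $Q^3$ are locally bounded.

(a) We have $q_1-c_1=\ell_1$ and $|q_2-c_2|\le|\ell_2|+Q|\ell_1|$. Now use Lemma~\ref{lem:main}(a),(b) and $\Lambda_1^+<\Lambda_2^+<0$.

(b) Let $k\ge3$. Applying $g_j\le f+u_j+|\ell_j|$ twice gives
\[
u_k\le Qf+Q^2f+Q|\ell_{k-1}|+Q^2|\ell_{k-2}|+Q^3g_{k-3}.
\]
By Lemma~\ref{lem:main}, with $g_0=f$ and $L_0:=0$, we have on bounded intervals
\begin{equation}\label{eq:usmall}
f+u_k\lesssim1+L_{k-1}+L_{k-2}+L_{k-3}e^{(a+\Delta)p}\ll L_k .
\end{equation}
The last relation holds because $\Lambda_k^->0$ and $a+\Delta<3\gamma_-$. Hence $|q_k|\preceq L_k$ on bounded intervals, and $|q_k|\succeq L_k$ there outside a set of measure $O(p^{-2})$. The Borel--Cantelli lemma and Lemma~\ref{lem:main}(a) give the claim.

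(c) Fix $R>0$. By \eqref{eq:usmall} and Lemma~\ref{lem:main}(c), the functions $q_k-f$ and $\ell_k$ have the same nonzero sign on $[-R,R]$ outside a set of measure $O(p^{-2})$. Since step functions are dense in $L^1$, it suffices to show that the integral of $\sgn\ell_k$ over any subinterval of $[-R,R]$ tends to zero.

The recurrence expresses $H_{p+j}$ as a combination of $H_p$ and $H_{p-1}$ with real polynomial coefficients, which are bounded by $(1+2R/\sqrt p)^j$ on $\mathbb D(0,2R)$. By Lemma~\ref{lem:main}(b),
\[
\ell_k=L_k(A_1H_p+A_2H_{p-1}),
\]
where $A_1,A_2$ are analytic with modulus $\preceq1$ on this disc and are real on the real axis. Put $F=A_1+iA_2$ and $\mathcal Z=H_p-iH_{p-1}$. Then $\ell_k=L_k\operatorname{Re}(F\mathcal Z)$ on $[-R,R]$.

Since $\mathcal Z$ is bounded there, Lemma~\ref{lem:main}(c) gives $\max_{[-R,R]}|F|\succeq1$. So $F=\omega F_0$ as in Lemma~\ref{lem:fact}. Each linear factor of $\omega$ contributes at most $\pi$ to the variation of $\arg F$ on $[-R,R]$. The gradient of the harmonic function $\ln|F_0|$, and hence that of $\arg F_0$, is polylogarithmic there. Furthermore, $\mathcal Z$ has no real zero and
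\[
\mathcal Z'=i\sqrt p\,\mathcal Z-ixH_{p-1},\qquad\text{so}\quad|(\arg\mathcal Z)'-\sqrt p|\le R .
\]
Consequently $\sgn\ell_k(x)=\sgn\cos(\sqrt p\,x+\vartheta(x))$ almost everywhere on $[-R,R]$, where $\vartheta$ has polylogarithmic total variation. Over an interval of length $2\pi/\sqrt p$, the integral of this sign is bounded by $Cp^{-1/2}$ times the variation of $\vartheta$ on that interval. Summing gives the bound $(\ln p)^Cp^{-1/2}$ for the integral over any subinterval, which proves (c).

By (c), for each $p_0$ the set where $q_\J\le f$ for all $p\ge p_0$ is null, and so is the set where $q_\J>f$ for all $p\ge p_0$. Together with (b), this gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:coin}}\label{app:coin}
The value of following the computed rule with $k$ periods remaining satisfies
\[
\mathcal V_0=f,\qquad \mathcal V_k=Q\mathcal V_{k-1}+1_{\{q_k\le f\}}(f-Q\mathcal V_{k-1}),
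\]
and the expectation in \eqref{eq:coin} is $Q\mathcal V_{\J-1}(x)$. The bound $0\le\mathcal V_k\le v_k\le Ce^{\hat\sigma|x|}$ justifies dominated convergence below.

For $k=1$ and then $k=2$, we have $Q\mathcal V_{k-1}\to c_k$ and $q_k\to c_k$ pointwise. Hence $\mathcal V_k\to v_k$: where $f\ne c_k$ the indicator converges, and where $f=c_k$ its value does not matter. Thus $Q\mathcal V_2\to c_3^\circ:=c_3$.

Suppose that $k\ge3$ and $Q\mathcal V_{k-1}\to c_k^\circ$ pointwise. Apply Theorem~\ref{thm:div}(c) with $\varphi$ equal to $f-c_k^\circ$ times the transition density. This gives
\[
Q\mathcal V_k\longrightarrow c_{k+1}^\circ:=\tfrac12Q(f+c_k^\circ)
\]
pointwise, and iteration yields \eqref{eq:coin}. Since $c_{\J-1}^\circ\le c_{\J-1}$,
\[
c_\J^\circ\le\tfrac12Q(f+c_{\J-1})=c_\J-\tfrac12Q|f-c_{\J-1}| .
\]
The subtracted term is positive, because $c_{\J-1}>0=f$ on a half-line. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}\label{app:mc}
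Let $\mathbf H=(H_0,\dots,H_p)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A polynomial $q$ of degree at most $p$ satisfies $|q(x)|\le\|q\|\,|\mathbf H(x)|$. By \eqref{eq:mehler} with $s=9$, we have $|\mathbf H(x)|\le e^{Cp}e^{x^2/20}$. So $|\mathbf H(\mathcal U_k^{(i)})|$ and $|\mathbf H(\mathcal Y_k^{(i)})|$ have fourth moments at most $e^{Cp}$. By induction, $\|q_k\|\le e^{Cp}$ for $k\le\J$.

Write \eqref{eq:mc} as $\bar q_{k+1}=\mathcal T_k\bar q_k$. The map $\mathcal T_k$ is Lipschitz with constant
\[
\Xi_k=\frac\beta M\sum_{i=1}^M|\mathbf H(\mathcal U_k^{(i)})|\,|\mathbf H(\mathcal Y_k^{(i)})|,\qquad\mathbb E\,\Xi_k\le e^{Cp}.
\]
Since $q_k$ is deterministic, $\mathbb E\|\mathcal T_kq_k-q_{k+1}\|^2\le e^{Cp}/M$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $p$ and all $k<\J$,
\[
\|\bar q_{k+1}-q_{k+1}\|\le e^{Cp}\big(\|\bar q_k-q_k\|+M^{-1/2}\big).
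\]
No independence between batches was used. If $C_*$ is large enough, then almost surely $\bar q_k-q_k\to0$ locally uniformly at a geometric rate. For $k\ge3$ this perturbation can be added to the left-hand side of \eqref{eq:usmall}, and the two preceding proofs apply without further change. \qed

\subsection{Proof of Proposition~\ref{prop:cap}}\label{app:cap}
Let $\tilde g_k=\max(f,\min(\tilde q_k,D))$ and $\tilde\ell_k=\tilde q_k-Q\tilde g_{k-1}$. Since $0\le\tilde g_k\le D$, the integrals $\int\tilde g_k\Phi_n$ are bounded uniformly in $n$ and $p$. Hence $|\tilde\ell_k|\le C\rho^pe^{x^2/4}$. Moreover,
\[
|\tilde g_k-v_k|\le\min(|\tilde q_k-c_k|,D)\le|\tilde\ell_k|^\theta D^{1-\theta}+Q|\tilde g_{k-1}-v_{k-1}| .
\]
Iterating from $\tilde g_0=v_0$, we obtain
\[
|\tilde q_k-c_k|\le C\rho^pe^{x^2/4}+C\rho^{\theta p}\sum_{j=1}^{k-1}Q^j\big(e^{\theta x^2/4}D^{1-\theta}\big).
\]
Every term of the sum is locally bounded, because $\theta jh<2$. \qed

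\end{document}
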